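\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Telling Markov Chains Apart:\\ The Limits of the Statistical Depth Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Telling Markov Chains Apart}
\institute{}
\maketitle

\begin{abstract}
Fern\'andez and Cl\'emen\c{c}on define the depth of a Markov path as the geometric mean of the depths of its transitions, and compare two chains by plotting the depth under one against the depth under the other. We ask whether these depths can always tell which chain produced a long path, and show that they cannot. We construct two uniformly ergodic chains on the real line, with equivalent transition densities, such that the whole sequence of pairs of half-space transition depths has the same law whichever chain is running. In every dimension $d\geq 4$, a single pair of chains has this property for all affine invariant depths at once. We also characterize the translation invariant depths that always separate long paths: up to sign, their logarithm must be a strictly proper scoring rule. These obstructions are specific to dependent data, and they disappear when each transition depth is weighted by a suitable scale factor.
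\end{abstract}

\section{Introduction}\label{sec:intro}
Statistical depth \cite{Tukey,ZS} offers a nonparametric way of comparing two populations. Each observation is represented by its depth in the first and its depth in the second, and the resulting DD-plot \cite{LPS} is used to cluster or classify the data. Fern\'andez and Cl\'emen\c{c}on \cite{FC} have carried this method over to Markov chains. Their depth of a path is the geometric mean of the depths of its transitions, and in their experiments the DD-plots of two different chains split into two clouds.

We study whether such a split is guaranteed. There are good reasons to expect it. The path laws of two different ergodic chains are mutually singular. On the real line, the half-space depth determines the distribution. For independent observations with continuous laws, it does separate long paths, as we check in Proposition~\ref{prop:positive}.

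For Markov data the answer is nevertheless negative, in a strong sense. We exhibit \emph{twins}: two chains that are easy to distinguish, but whose transition depths, computed under both kernels, form a process with exactly the same law. No way of aggregating these depths does better than tossing a coin, whatever the length of the path. Twins exist for the half-space depth on the line (Theorem~\ref{th:line}), which is the setting of the anomaly detection experiments in \cite{FC}. From dimension four on, one pair of chains defeats every affine invariant depth simultaneously (Theorem~\ref{th:universal}). We then give a necessary and sufficient condition for a depth to separate long paths (Theorem~\ref{th:char}), whose proof shows that separation already fails among Gaussian ARCH models.

The closest earlier work comes from two areas. For independent samples, the test of \cite{LS}, which uses depth relative to one population only, has blind spots. Gnettner, Kirch and Nieto-Reyes \cite{GKN} address this by using both populations as references. Our results show that no such symmetrization suffices for Markov data. Nagy \cite{Nagy} found different laws with the same half-space depth for $d\geq2$. That phenomenon concerns one particular depth and is impossible on the line. In forecast evaluation, models are checked through the conditional ranks of the observations \cite{DGT}, and a wrong forecaster may have uniform ranks \cite{Hamill,GBR}; see also \cite{SZ} for several forecasters. Those examples fix the data-generating law. Here each of two models is the truth in turn, and the joint law of the two rank \emph{processes} does not change. We know of no earlier example of this kind with equivalent transition laws.

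Section~\ref{sec:background} sets up the notation. The main results are stated in Section~\ref{sec:main}. Section~\ref{sec:application} draws their statistical consequences and describes a remedy, and Section~\ref{sec:conclusion} lists what remains open. The proofs are gathered in the Appendix.

\section{Background and Preliminaries}\label{sec:background}
We write $\I\{\cdot\}$ for indicators, $\delta_a$ for the Dirac mass at $a$, $\|\cdot\|$ for the Euclidean norm, $e_1$ for the first basis vector and $P+v$ for the translate of a law $P$ by $v$. Two laws are \emph{equivalent} if they have the same null sets.

\subsection{Depths and Scoring Rules}
A depth assigns a bounded Borel function $D_P:\R^d\to\R_+$ to each law $P$ in some class. We use two invariance properties, both weaker than affine invariance.
\begin{itemize}
\item[(T)] {\sc (Translation invariance)} $D_{P+v}(y+v)=D_P(y)$ for all $v,y$.
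\item[(S)] {\sc (Similarity invariance)} $D_{P\circ g^{-1}}(g(y))=D_P(y)$ whenever $g(y)=sUy+v$, with $s>0$ and $U$ orthogonal.
\end{itemize}
The half-space, IRW, Euclidean lens and Mahalanobis depths considered in \cite{FC} all satisfy (S). On the line, the half-space depth of a law with continuous distribution function $F$ is $\min(F,1-F)$. We also use the \emph{energy depth}
\begin{equation}\label{eq:ED}
ED_P(y)=\exp\bigl(-\E\|y-Y\|/s(P)\bigr),\qquad s(P)=\E\|Y-Y'\|,
\end{equation}
where $Y,Y'$ are independent with law $P$, and $0<s(P)<\infty$. It has the same contours as the $L^2$-depth of \cite{ZS} and satisfies (S).

For two laws $P$ and $Q$, set
\[
\Delta(P,Q)=\int \bigl(\log D_P-\log D_Q\bigr)\,dP .
\]
The function $\log D$ is a \emph{strictly proper scoring rule} \cite{GR} if $\Delta(P,Q)>0$ whenever $P\neq Q$.

\subsection{Markov Depth and the Markovian DD-Plot}
We rely on three facts from \cite[Chapters 9, 10, 16 and 17]{MT}.
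\begin{itemize}
\item[(F1)] If some power of a kernel dominates a fixed nonzero measure from every starting point, the chain is uniformly ergodic, hence positive Harris recurrent.
\item[(F2)] An irreducible chain with an invariant probability is Harris recurrent on an absorbing set of full invariant measure.
\item[(F3)] For a positive Harris recurrent chain, averages of an integrable function of $(X_{i-1},X_i)$ converge a.s.\ to its stationary mean, for every initial law.
\end{itemize}
Let $\Pi$ and $\Psi$ be positive Harris recurrent kernels on $\R^d$, with invariant laws $\mu,\nu$ and stationary path laws $\P_\Pi,\P_\Psi$. We call them \emph{distinct} if $\P_\Pi\neq\P_\Psi$. Equivalently, $\Pi_x\neq\Psi_x$ on a set of positive $\mu$-measure. The Markov depth \cite{FC} of $\x=(x_0,\ldots,x_n)$ is
\[
D_\Pi(\x)=\Bigl(\prod_{i=1}^n D_{\Pi_{x_{i-1}}}(x_i)\Bigr)^{1/n},
\]
and the DD-plot represents $\x$ by $(D_\Pi(\x),D_\Psi(\x))$. For a random path, this point is the coordinatewise geometric mean of the \emph{transition depth pairs}
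\[
Z_i=\bigl(D_{\Pi_{X_{i-1}}}(X_i),\;D_{\Psi_{X_{i-1}}}(X_i)\bigr),\qquad i\geq 1 .
\]
Set $L(\Pi\mid\Psi)=\iint\log D_{\Pi_x}(y)\,\Psi_x(dy)\nu(dx)$, which will always be well defined in $[-\infty,\infty)$. By (F3), long paths of $\Pi$ and of $\Psi$ accumulate respectively at
\[
z_\Pi=\bigl(e^{L(\Pi\mid\Pi)},e^{L(\Psi\mid\Pi)}\bigr)
\quad\text{and}\quad
z_\Psi=\bigl(e^{L(\Pi\mid\Psi)},e^{L(\Psi\mid\Psi)}\bigr).
\]
The number $e^{L(\Pi\mid\Pi)}$ is the limit depth $D_\infty(\Pi)$ of \cite{FC}. For the half-space depth on the line and atomless transitions, it equals $1/(2e)$.

\section{Separating Markov Chains by Depth}\label{sec:main}
We distinguish two ways in which the DD-plot may fail: the two clouds may have the same limit, or they may have the same law at every length.

\begin{definition}[Separation and twins]
Let $\Pi$ and $\Psi$ be distinct. The depth $D$ \emph{separates} them if $z_\Pi\neq z_\Psi$. They are \emph{twins} for $D$ if $\Pi_x$ and $\Psi_x$ are equivalent for every $x$, and the sequence $(Z_i)_{i\geq1}$ has the same law under $\P_\Pi$ and $\P_\Psi$.
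\end{definition}

Equivalence is required to exclude trivial examples. If the chains lived on disjoint sets, each kernel could be chosen freely on the set where the other one lives.

When $L(\Pi\mid\Pi)$ and $L(\Psi\mid\Psi)$ are finite, the equality $z_\Pi=z_\Psi$ forces the following quantity to vanish:
\begin{align}
J(\Pi,\Psi)&=L(\Pi\mid\Pi)-L(\Psi\mid\Pi)+L(\Psi\mid\Psi)-L(\Pi\mid\Psi)\notag\\
&=\int\Delta(\Pi_x,\Psi_x)\,\mu(dx)+\int\Delta(\Psi_x,\Pi_x)\,\nu(dx).\label{eq:J}
\end{align}
This gives separation in the situations closest to the classical one.

\begin{proposition}\label{prop:positive}{\sc (Independent data, or a common invariant law)}
Let $D$ be the half-space depth on atomless laws on $\R$, or the energy depth on $\R^d$. Then $\Delta(P,Q)+\Delta(Q,P)>0$ whenever $P\neq Q$. Consequently, $D$ separates any two distinct i.i.d.\ sequences, and any two distinct chains with $\mu=\nu$.
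\end{proposition}

In general, the two terms of \eqref{eq:J} are averaged with different weights. As in Simpson's paradox, they can then cancel, and the next results show how complete the cancellation can be.

\subsection{Twin Chains}
\begin{theorem}\label{th:line}{\sc (Twins on the real line)}
There are two uniformly ergodic kernels $\Pi,\Psi$ on $\R$ with the following properties.
\begin{itemize}
\item[(i)] The transition laws have piecewise constant densities, bounded by $1$ and supported in a fixed bounded interval. For every $x$, $\Pi_x\neq\Psi_x$ and $\frac17\Pi_x\leq\Psi_x\leq 7\,\Pi_x$.
\item[(ii)] Some finite union of intervals has mass $5/8$ under $\mu$ and $3/8$ under $\nu$.
\item[(iii)] The pairs of conditional ranks
\[
\bigl(\Pi_{X_{i-1}}((-\infty,X_i]),\;\Psi_{X_{i-1}}((-\infty,X_i])\bigr),\qquad i\geq1,
\]
are i.i.d., with the same law under $\P_\Pi$ and $\P_\Psi$.
\end{itemize}
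In particular, $\Pi$ and $\Psi$ are twins for the half-space depth.
\end{theorem}

Counting visits to the set in (ii) identifies the chain, while the ranks carry no information about it. Embedding the line in $\R^d$ yields half-space twins in every dimension. One might hope that a better choice of depth would avoid the problem, but no invariant choice does.

\begin{theorem}\label{th:universal}{\sc (Twins for all depths at once)}
For every $d\geq4$, there are two positive Harris recurrent kernels $\Pi,\Psi$ on $\R^d$ that are twins for every depth that satisfies (S) and is defined at their transition laws. The first coordinate is positive with stationary probability $1/2$ under $\Pi$, and with a strictly larger probability under $\Psi$.
\end{theorem}

These chains are of GARCH type, written in state-space form. The first $d-1$ coordinates are a location-scale transform of a Student innovation with finite variance, and the last coordinate stores the current parameters. Each transition law is thus carried by a hyperplane. The theorem covers the energy depth, which separates independent data by Proposition~\ref{prop:positive}.

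The kernels in Theorems \ref{th:line} and \ref{th:universal} depend discontinuously on the state. The weaker failure $z_\Pi=z_\Psi$ occurs for very regular models as well.

\begin{example}\label{ex:cauchy}{\sc (Two smooth ARCH models)}
Let $\Pi$ and $\Psi$ correspond to the signs $+$ and $-$ in
\[
X_{n+1}=\frac{4}{X_n\pm1+\eps_{n+1}},
\]
where the $\eps_n$ are i.i.d.\ standard Cauchy. This is the recursion of Lloyd's model \cite{Lloyd}. Write $C(a,b)$ for the Cauchy law with location $a$ and scale $b$. Parameters add under convolution, and the reciprocal of a $C(a,b)$ variable is $C(a/(a^2+b^2),b/(a^2+b^2))$, see \cite{McC}. Hence the transition laws are $C(4u/(1+u^2),4/(1+u^2))$ with $u=x\pm1$, and the invariant laws are $C(\pm1,1)$. The transition densities being positive, both chains are positive Harris recurrent.

Write $X_1=4/(X_0-\eta)$. The pair $(X_0,\eta)$ has law $C(1,1)\otimes C(-1,1)$ under $\P_\Pi$, and $C(-1,1)\otimes C(1,1)$ under $\P_\Psi$. The standardized residuals of $X_1$ in the two models are
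\[
\frac{1+(X_0\pm1)(\eta\pm1)}{X_0-\eta},
\]
and their absolute values are symmetric in $(X_0,\eta)$. For any depth satisfying (S), $Z_1$ therefore has the same law under $\P_\Pi$ and $\P_\Psi$. Thus $z_\Pi=z_\Psi$, and the average of any other integrable function of the $Z_i$ also has the same limit under both chains.
\end{example}

\subsection{Characterization of Separating Depths}
Let $\mathcal P$ be a convex, translation invariant set of laws on $\R^d$ with positive densities. A kernel is \emph{simple} if $x\mapsto\Pi_x$ takes finitely many values, all in $\mathcal P$. Simple kernels are uniformly ergodic by (F1).

\begin{theorem}\label{th:char}{\sc (Separation and strict propriety)}
Suppose that $D$ satisfies (T) and that $\log D_P\in L^1(Q)$ for all $P,Q\in\mathcal P$. The following assertions are equivalent.
\begin{itemize}
\item[(i)] $D$ separates any two distinct simple kernels.
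\item[(ii)] One of $\log D$ and $-\log D$ is a strictly proper scoring rule on $\mathcal P$.
\end{itemize}
\end{theorem}

No continuity of $D$ is assumed. For independent data it was enough that the sum $\Delta(P,Q)+\Delta(Q,P)$ have a sign. For Markov data each term must have one. This conflicts with scale invariance, since dilating a law about its center makes every point deeper.

\begin{corollary}\label{cor:gauss}{\sc (Gaussian ARCH models)}
Let $d\geq1$ and let $D$ satisfy (S). Write $D_{\mathcal N(0,I_d)}(y)=g(\|y\|)$. Suppose that $g$ is positive, nonincreasing and tends to $0$, and that $|\log g|$ grows at most polynomially. Then there are a finitely valued function $m:\R^d\to\R^d$ and a function $\sigma:\R^d\to\{1,2\}$ such that $D$ does not separate the chains
\[
X_{n+1}=m(X_n)+\sigma(X_n)\eps_{n+1},\qquad
X_{n+1}=m(X_n)+\bigl(3-\sigma(X_n)\bigr)\eps_{n+1},
\]
where the $\eps_n$ are i.i.d.\ $\mathcal N(0,I_d)$.
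\end{corollary}

The two volatilities differ by a factor of two at every state. The hypotheses hold for the half-space depth, where $g$ is the standard normal tail, and for the Mahalanobis depth, where $g(r)=1/(1+r^2)$.

\section{Application to Clustering, Testing and Anomaly Detection}\label{sec:application}
\noindent\textbf{What twins rule out.} Take any number of independent stationary paths of any lengths, each generated by one of two twins. The joint law of all their transition depth pairs does not depend on which twin generated which path. This affects the three applications proposed in \cite{FC}, even when both kernels are known.
\begin{itemize}
\item For any rule that assigns a path to $\Pi$ or $\Psi$ from its transition depths, and in particular from the DD-plot, the two error probabilities add up to $1$.
\item A homogeneity test based on the values of $D_\Pi$, such as the depth-based Wilcoxon test, rejects with the same probability whether the second sample comes from $\Pi$ or from $\Psi$.
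\item If normal paths come from $\Pi$ and anomalies of the same length from $\Psi$, the score $D_\Pi$ has $\mathrm{AUC}=1/2$.
\end{itemize}
The points of the DD-plot need not lie on the diagonal. The plot may thus reveal that the functions $D_\Pi$ and $D_\Psi$ differ, but it says nothing about the origin of the paths. For the twins of Theorem~\ref{th:line}, both clouds shrink to the point $(1/(2e),1/(2e))$.
\medskip

\noindent\textbf{A remedy.} Theorem~\ref{th:char} suggests giving up scale invariance for single transitions. It can still be kept for the chain as a whole. Set $\widetilde{ED}_P=s(P)^{-1/2}ED_P$, whose logarithm is the scaled kernel score of Bolin and Wallin \cite{BW}, and define
\begin{equation}\label{eq:remedy}
\mathbf D_\Pi(\x)=\exp\Bigl(\frac12\int\log s(\Pi_x)\,\mu(dx)\Bigr)
\Bigl(\prod_{i=1}^n\widetilde{ED}_{\Pi_{x_{i-1}}}(x_i)\Bigr)^{1/n}.
\end{equation}

\begin{proposition}\label{prop:remedy}
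The path depth \eqref{eq:remedy} depends only on the kernel, and is unchanged when one similarity is applied to both the chain and the path. Let $\Pi,\Psi$ be distinct, with $\log\widetilde{ED}_{\Pi_{X_0}}(X_1)$ and $\log\widetilde{ED}_{\Psi_{X_0}}(X_1)$ integrable under $\P_\Pi$ and $\P_\Psi$. Then $(\mathbf D_\Pi,\mathbf D_\Psi)$ has different limits along the paths of the two chains.
\end{proposition}

The integrability condition holds for the twins of Theorem~\ref{th:line}, by (i), and for the chains of Corollary~\ref{cor:gauss}.

\section{Concluding Remarks and Perspectives}\label{sec:conclusion}
Transition depths record how central each step is and forget where it was taken. We have shown that this can erase all the information distinguishing two chains, and that strict propriety is exactly the condition under which long paths always separate. Our statements concern population depths, so the failure is not a matter of estimation error. We do not know whether twins exist with jointly continuous transition densities, or whether Theorem~\ref{th:universal} holds for $d\leq3$ or with absolutely continuous transitions.

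\appendix
\section*{Appendix: Technical Proofs}
\renewcommand{\thesection}{A\arabic{section}}
Both constructions of twins follow one plan, in which the sign $+$ refers to $\Pi$ and the sign $-$ to $\Psi$. The state carries a variable whose law differs between the two chains, by just enough to hide the difference between their next transitions. The information that the depths do not reveal is then used to produce a fresh copy of this variable, through a randomization in the sense of Blackwell \cite{Blackwell}.

\section{Twins on the Real Line}
Let $\triangle=\{(a,b):a<b,\ b<2a,\ 2b<1+a\}$. This is the open triangle with vertices $(0,0)$, $(1/3,2/3)$ and $(1,1)$, and $b-a<1/3$ on it. Put $\sigma(a,b)=1$ if $a+b\geq1$ and $\sigma(a,b)=-1$ otherwise. For $S\in\{-1,1\}$, $(a,b)\in\triangle$ and $w\in[0,1)$, define
\[
H(w)=S\,\sigma(a,b)\,\min(w-a,\,b-w)_+,\qquad T=H'(w),\qquad O=(w,H(w)),
\]
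where $H'$ is the right derivative, so that $T\in\{-1,0,1\}$. Let $\Q$ be the law under which $S$, $(a,b)$ and $w$ are independent and uniform, and set
\[
d\Q_\pm=(1\pm S/4)(1\pm 3T/4)\,d\Q .
\]
Since $H$ vanishes at both ends of $[0,1]$, these are probability laws. Under $\Q_\pm$, the sign $S$ equals $1$ with probability $1/2\pm1/8$, and $(a,b)$ is uniform and independent of $S$. Given both, $w$ has distribution function $w\pm\frac34H(w)$.

\begin{lemma}\label{lem:hide}
The variable $O$ has the same law under $\Q_+$ and $\Q_-$.
\end{lemma}
\begin{proof}
We have $d\Q_+-d\Q_-=\frac12(S+3T)\,d\Q$, so we must show that $\E_\Q[S+3T\mid O]=0$. The event $\{H(w)=0\}$ depends only on $(a,b,w)$. On it, $T=0$ a.s.\ and $S$ is conditionally centered, so the claim holds there.

Now consider a value $O=(w,eh)$ with $h>0$ and $e=\pm1$, and put $u=w-h$, $v=w+h$. It arises in two ways: either $a=u$, $b>v$ and $T=e$, or $b=v$, $a<u$ and $T=-e$. In both cases $S=e\,\sigma(a,b)$, and the change of variables has Jacobian $1$. The image of $(S+3T)\,d\Q$ under $O$ therefore has, at this point, the density
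\begin{equation}\label{eq:cancel}
\frac{e}{2|\triangle|}\Bigl(\int_v^1\bigl((3+\sigma)\I_\triangle\bigr)(u,b)\,db
-\int_0^u\bigl((3-\sigma)\I_\triangle\bigr)(a,v)\,da\Bigr).
\end{equation}
Let $c(a,b)=\min(2a-b,\,1+a-2b)_+$. On $\{a<b\}$, away from three oblique lines,
\[
2\,\partial_ac=(3-\sigma)\I_\triangle,\qquad -2\,\partial_bc=(3+\sigma)\I_\triangle .
\]
As $c(u,1)=c(0,v)=0$, both integrals in \eqref{eq:cancel} equal $2c(u,v)$.\qed
\end{proof}

\begin{lemma}\label{lem:renew}
Let $\zeta$ be uniform on $[0,1)$ and independent of the other variables. There is a semi-algebraic function $S'=S'(S,a,b,\zeta,w)\in\{-1,1\}$ such that
\[
\Q_\pm(S'=1\mid O)=1/2\pm1/8 .
\]
Moreover, $S'=S$ if $w\notin(a,b)$, and $S'=1$ if $w\in(a,b)$, $T=1$ and $\zeta\leq1/2$.
\end{lemma}
\begin{proof}
On $\{H(w)=0\}$ the density of $\Q_\pm$ is a.s.\ $1\pm S/4$, so $S'=S$ works there. Elsewhere, put $q_\pm=\Q_\pm(T=1\mid O)$. By the previous proof, these functions of $O$ are ratios of linear combinations of lengths of sections of polygons, so they are semi-algebraic.

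The likelihood ratio $d\Q_+/d\Q_-=(5/3)^S\,7^T$ exceeds $5/3$ when $T=1$ and is less than $3/5$ when $T=-1$. Since $O$ has the same density under both laws,
\[
3q_+\geq5q_-,\qquad 3(1-q_-)\geq5(1-q_+).
\]
In particular $q_+>q_-$. Let $R$ be the increasing affine function with $R(q_-)=3/8$ and $R(q_+)=5/8$. Then
\[
R(0)=\frac{3q_+-5q_-}{8(q_+-q_-)}\geq0,\qquad
1-R(1)=\frac{3(1-q_-)-5(1-q_+)}{8(q_+-q_-)}\geq0 .
\]
Set $S'=1$ if $\zeta\leq R(\I\{T=1\})$, and $S'=-1$ otherwise. We get $\Q_\pm(S'=1\mid O)=R(q_\pm)$, as required. The last assertion follows from $R(1)\geq5/8$.\qed
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:line}:}
\textit{Construction.} The function $S'$ is determined by the signs of finitely many polynomials. As a function of $w$, it is therefore constant on the pieces of a partition of $[0,1)$ into at most $N$ intervals, where $N$ does not depend on the other variables. Counting sign changes gives a Borel function $j=j(S,a,b,\zeta,w)\in\{0,\ldots,N\}$, nondecreasing in $w$, with $(-1)^j=S'$.

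Let $\lambda$ be the uniform law on $\triangle\times[0,1)^2$. Fix a $1$-periodic Borel map $x\mapsto\vartheta(x)=(a,b,\zeta,\omega)$ from $\R$ to $\triangle\times[0,1)^2$ that sends the uniform law on $[0,1)$ to $\lambda$. Put $S(x)=(-1)^{\lfloor x/3\rfloor}$. From the state $x$, read off $S(x)$ and $\vartheta(x)$, draw $w$ with density $1\pm\frac34H'(w)$ on $[0,1)$, and move to
\[
y=2w+\omega+3j(S,a,b,\zeta,w).
\]
This defines $\Pi_x$ and $\Psi_x$, and (i) is immediate. Since $0\leq2w+\omega<3$, we have $S(y)=S'$. Since $y$ is strictly increasing in $w$, its two conditional ranks are $w\pm\frac34H(w)$, which are functions of $O$.

\textit{Law of the ranks.} Write $\Sigma_n=(S(X_n),\vartheta(X_n))$, and let $O_n$ be the value of $O$ at the $n$-th transition. Let $\lambda_\pm$ be the product of $\lambda$ and the law of a sign equal to $1$ with probability $1/2\pm1/8$. Suppose that $\Sigma_0\sim\lambda_\pm$. Then $(S,a,b,w)\sim\Q_\pm$, while $\zeta$ and $\omega$ are uniform, independent of each other and of $(S,a,b,w)$. The fractional part of $X_1$ is that of $2w+\omega$, so it is uniform and independent of $(O_1,S')$. By Lemma~\ref{lem:renew}, $\Sigma_1$ has law $\lambda_\pm$ and is independent of $O_1$.

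The transition from $X_n$ depends only on $\Sigma_n$. Hence the law of $X_1$ is invariant, and by induction the $O_n$ are i.i.d. By Lemma~\ref{lem:hide}, their law is the same for both signs. Once ergodicity is established, this proves (iii), as well as (ii) with the set $\{x\in[0,3N+3):S(x)=1\}$.

\textit{Ergodicity.} For each $r$, the equation $2w+\omega\equiv r\pmod 1$ has two solutions in $[0,1)$. They are at distance $1/2>b-a$, so one of them lies outside $[a,b]$, where $w$ has density $1$ and $S'=S$. From any $x$, the law of $\Sigma_1$ thus dominates $\frac12\delta_{S(x)}\otimes\lambda$. From $\delta_s\otimes\lambda$, for either value of $s$, the next sign is $1$ with positive probability by Lemma~\ref{lem:renew}. So the law of $\Sigma_3$ dominates a fixed positive multiple of $\delta_1\otimes\lambda$, whatever $x$ is. Therefore (F1) applies to the fourth power of both kernels.\qed

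\section{Twins for All Invariant Depths}
Let $k=d-1\geq3$, and let $\eps$ have density proportional to $(1+\|y\|^2)^{-k}$ on $\R^k$. This is the Poisson kernel of hyperbolic space, which replaces the Cauchy law of Example~\ref{ex:cauchy}. The variable $\|\eps\|^2$ has density proportional to $u^{k/2-1}(1+u)^{-k}$, and hence mean $k/(k-2)\leq3$. By the strict Jensen inequality,
\begin{equation}\label{eq:drift}
\beta:=\log4-\E\log(1+\|\eps\|^2)>0 .
\end{equation}
For $\theta=(\kappa,\tau,\rho)$ in $\Theta=[1,\infty)\times\R\times(0,\infty)$, let $P^+_\theta$ be the law of $\eps$ and $P^-_\theta$ the law of $\rho e_1+e^\tau\eps$. With $\theta$ and an observation $y\in\R^k$ we associate
\[
A=1+\|y\|^2,\qquad B=1+e^{-2\tau}\|y-\rho e_1\|^2,\qquad t=2\tau+\log(B/A).
\]
Finally, let $\alpha_\kappa^\pm$ be the law of $(\tau,\|c\|)$, where $\tau$ has density proportional to $\exp(\pm k\tau/2-\kappa\cosh\tau)$ and, given $\tau$, the vector $c$ has law $\mathcal N(0,e^\tau I_k/\kappa)$. Both laws $\alpha^\pm_\kappa$ have positive densities on $\R\times(0,\infty)$.

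\begin{lemma}\label{lem:swap}
Let $(\tau,\rho)\sim\alpha_\kappa^\pm$ and, given $(\tau,\rho)$, let $Y\sim P_\theta^\pm$. The law $K_\kappa$ of $(A,B)$ does not depend on the sign, and both its marginals equal the law of $1+\|\eps\|^2$. Given $(A,B)$, the variable $t$ has density proportional to
\begin{equation}\label{eq:t}
\exp\bigl(\pm kt/2-\gamma\cosh(t/2)\bigr),\qquad\text{with }\gamma=\kappa\sqrt{AB}.
\end{equation}
\end{lemma}
\begin{proof}
By rotation invariance we may replace $\rho e_1$ by the vector $c$ throughout. Put $\xi=Y$ and $\eta=e^{-\tau}(Y-c)$, so that $A=1+\|\xi\|^2$, $B=1+\|\eta\|^2$ and $c=\xi-e^\tau\eta$. The density of $(\tau,c)$ is $Ce^{-\kappa\Phi}$ for the sign $+$ and $Ce^{-k\tau}e^{-\kappa\Phi}$ for the sign $-$, where
\begin{align*}
\Phi=\cosh\tau+\tfrac12e^{-\tau}\|c\|^2
&=\tfrac12\bigl(e^{-\tau}A+e^\tau B\bigr)-\langle\xi,\eta\rangle\\
&=\sqrt{AB}\cosh(t/2)-\langle\xi,\eta\rangle .
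\end{align*}
For the sign $+$, the innovation is $\xi$, and replacing the variable $c$ by $\eta$ has Jacobian $e^{k\tau}$. For the sign $-$, the innovation is $\eta$, and replacing $c$ by $\xi$ has Jacobian $1$. The density of $(\tau,\xi,\eta)$ is thus proportional to $e^{k\tau}A^{-k}e^{-\kappa\Phi}$ in the first case and to $e^{-k\tau}B^{-k}e^{-\kappa\Phi}$ in the second. Since $e^\tau=e^{t/2}\sqrt{A/B}$, the density of $(t,\xi,\eta)$ is proportional to
\[
(AB)^{-k/2}\,e^{\kappa\langle\xi,\eta\rangle}\exp\bigl(\pm kt/2-\kappa\sqrt{AB}\cosh(t/2)\bigr).
\]
This gives \eqref{eq:t}. The map $t\mapsto-t$ exchanges the two signs, so the law of $(\xi,\eta)$ does not depend on the sign. The marginal of $A$ is read from the sign $+$, and that of $B$ from the sign $-$.\qed
\end{proof}

\begin{lemma}\label{lem:garble}
Let $\kappa'\geq\gamma/4>0$. There is a Markov kernel from $t$ to $(\tau',\rho')$, Borel in $(\gamma,\kappa',t)$ and the same for both signs, that sends the law \eqref{eq:t} to $\alpha^\pm_{\kappa'}$. For each $t\neq0$, it is equivalent to Lebesgue measure on $(-|t|,|t|)\times(0,\infty)$.
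\end{lemma}
\begin{proof}
Let $G$ be the distribution function of $|t|$ under \eqref{eq:t}, and $G_1$ that of $|\tau|$ under $\alpha_{\kappa'}^\pm$. Neither depends on the sign. In both cases, given that the absolute value is $r$, the sign of the variable has mean $\pm\tanh(kr/2)$. For $\varphi=G_1\circ G^{-1}$ we have
\[
\varphi'(G(r))=\mathrm{const}\cdot\exp\bigl(\gamma\cosh(r/2)-\kappa'\cosh r\bigr).
\]
The exponent tends to $-\infty$, and its derivative $\frac12\sinh(r/2)\,(\gamma-4\kappa'\cosh(r/2))$ is negative for $r>0$. So $\varphi'$ is bounded, $\varphi''<0$ on $(0,1)$, and $\varphi'(1-)=0$.

We now use Khinchine's representation of decreasing densities. Integration by parts shows that $-v\varphi''(v)$ is a probability density on $(0,1)$. Draw $V$ from it, independently of $t$. As $G(|t|)$ is uniform, $VG(|t|)$ has density $u\mapsto-\int_u^1\varphi''=\varphi'(u)$. Hence $r'=G^{-1}(VG(|t|))$ has distribution function $G_1$. Given $t$, it has a positive density on $(0,|t|)$.

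Let $\tau'=r'\,\mathrm{sgn}(t)$ with probability
\[
\frac12\Bigl(1+\frac{\tanh(kr'/2)}{\tanh(k|t|/2)}\Bigr)\in(0,1),
\]
and $\tau'=-r'\,\mathrm{sgn}(t)$ otherwise. Given $(|t|,V)$, the sign of $\tau'$ has mean $\pm\tanh(kr'/2)$, so $\tau'$ has the required law. Finally, let $\rho'$ be the norm of a $\mathcal N(0,e^{\tau'}I_k/\kappa')$ vector.\qed
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:universal}:}
\textit{Construction.} Under $P^\pm_\theta$, the polar angle of $(y_2,y_3)$ is uniform and independent of $(A,B)$. Also $t\neq0$ a.s., because $\{y:t=0\}$ is a hyperplane. Using this angle as the source of randomness in Lemma~\ref{lem:garble}, we obtain a Borel map
\[
F(\theta,y)=(\kappa',\tau',\rho'),\qquad\text{with }\kappa'=\max\bigl(1,\kappa\sqrt{AB}/4\bigr).
\]
Fix a Borel isomorphism $\iota:\Theta\to\R$. For $x=(y,z)\in\R^k\times\R$, put $f(x)=F(\iota^{-1}(z),y)$ and
\[
\Pi_x=P^+_{f(x)}\otimes\delta_{\iota(f(x))},\qquad
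\Psi_x=P^-_{f(x)}\otimes\delta_{\iota(f(x))}.
\]
These two laws are equivalent. The first coordinate is positive with probability $1/2$ under $\Pi_x$, and with a larger probability under $\Psi_x$. Let $Y_n$ consist of the first $k$ coordinates of $X_n$. Then $\theta_n=f(X_n)$ is a Markov chain with $\theta_{n+1}=F(\theta_n,Y_{n+1})$. Write $(A_n,B_n)$ for the values associated with $(\theta_{n-1},Y_n)$.

\textit{The process $(A_n,B_n)$.} Call a law of $\theta_0$ \emph{balanced} if, given $\kappa_0$, the pair $(\tau_0,\rho_0)$ has law $\alpha^\pm_{\kappa_0}$. Start from such a law, and let $\mathcal G_n$ be generated by $\kappa_0$ and $(A_i,B_i)_{i\leq n}$. Note that $\kappa_n$ is $\mathcal G_n$-measurable. By induction, Lemmas \ref{lem:swap} and \ref{lem:garble} show that, given $\mathcal G_n$,
\begin{equation}\label{eq:filter}
(\tau_n,\rho_n)\sim\alpha^\pm_{\kappa_n},\qquad (A_{n+1},B_{n+1})\sim K_{\kappa_n}.
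\end{equation}
So $(\kappa_n)$ is a Markov chain, and the law of $(A_n,B_n)_{n\geq1}$ given $\kappa_0$ does not depend on the sign.

\textit{Invariant laws.} Fix $\kappa_0$, let $N=\inf\{n\geq1:\kappa_n=1\}$, and set
\[
M_n=\log\kappa_0+\sum_{i=1}^n\log\bigl(\sqrt{A_iB_i}/4\bigr).
\]
By \eqref{eq:drift}, \eqref{eq:filter} and Lemma~\ref{lem:swap}, $M_n+\beta n$ is a martingale. We have $M_n=\log\kappa_n\geq0$ for $n<N$, and every increment is at least $-\log4$. Stopping at $N\wedge n$ gives $\beta\,\E N\leq\log(4\kappa_0)$. Hence $(\kappa_n)$ reaches $1$ a.s., and it has an invariant probability $\pi$ with $\pi(\{1\})>0$, the same for both signs. By \eqref{eq:filter}, the balanced law $\bar\mu^\pm=\pi(d\kappa)\,\alpha_\kappa^\pm$ is invariant for $(\theta_n)$. The law $\int P^\pm_\theta\otimes\delta_{\iota(\theta)}\,\bar\mu^\pm(d\theta)$ is then invariant for $(X_n)$, and $f$ sends it to $\bar\mu^\pm$.

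\textit{Harris recurrence.} Let $U=(-1/10,1/10)\times(1,2)$. By Lemma~\ref{lem:garble}, from any $\theta$ we have $(\tau',\rho')\in U$ with positive probability. If $(\tau,\rho)\in U$ and $\|y\|\leq1/10$, then
\[
AB\leq1.01\,(1+2.1^2e^{0.2})<9,\qquad
e^t=\frac{e^{2\tau}+\|y-\rho e_1\|^2}{A}\geq\frac{e^{-0.2}+0.81}{1.01}>e^{0.1}.
\]
On this event of positive probability, $\kappa'\leq\max(1,3\kappa/4)$ and $(\tau',\rho')$ has a positive density on $U$. Iterating, we see that $(\theta_n)$ is irreducible with respect to Lebesgue measure on $\{1\}\times U$. By (F2), it is Harris recurrent on an absorbing set $\Theta_0$ with $\bar\mu^\pm(\Theta_0)=1$.

From a balanced law, \eqref{eq:filter} gives $\theta_N\sim\delta_1\otimes\alpha_1^\pm\ll\bar\mu^\pm$, so $\Theta_0$ is reached a.s. From an arbitrary point, Lemma~\ref{lem:garble} shows that the law of $\theta_1$ is absolutely continuous with respect to a balanced law, so $\Theta_0$ is again reached a.s. Thus $(\theta_n)$ is positive Harris recurrent. So is $(X_n)$, by the conditional Borel--Cantelli lemma, since the law of $X_{n+1}$ given the past depends only on $\theta_n$.

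\textit{Depths.} Let $D$ satisfy (S), and let $P$ be the law of $(\eps,0)\in\R^d$. By rotation invariance, $D_P(y,0)=g(1+\|y\|^2)$ for some function $g$. By translation and scale invariance, $Z_n=(g(A_n),g(B_n))$ a.s. Under both $\P_\Pi$ and $\P_\Psi$, the law of $\theta_0$ is balanced and $\kappa_0\sim\pi$. The law of $(Z_n)_{n\geq1}$ is therefore the same.\qed

\section{Characterization of Separating Depths}
Fix $h>0$, and let $v=he_1$ and $M=\{x:0\leq x_1<h\}$. A \emph{rule} is a finitely valued Borel map $x\mapsto(P_x,Q_x)$ from $M$ to $\mathcal P^2$, with $P_x\neq Q_x$ for all $x$. It defines two distinct simple kernels: for $x\in M$ and $i\in\mathbb Z$,
\[
(\Pi,\Psi)_{x+2iv}=(P_x,Q_x),\qquad(\Pi,\Psi)_{x+(2i+1)v}=(Q_x+v,\,P_x+v).
\]
The \emph{gap} of the rule is $\Gamma=L(\Pi\mid\Pi)-L(\Psi\mid\Pi)=\int\Delta(\Pi_x,\Psi_x)\,\mu(dx)$. The next two lemmas do not use the convexity of $\mathcal P$.

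\begin{lemma}\label{lem:mirror}
If a rule has gap $0$, its two kernels are not separated.
\end{lemma}
\begin{proof}
Both kernels are $2v$-periodic in $x$. For every $x$, there is $w(x)\in\{v,-v\}$ such that $(\Pi_{x+v},\Psi_{x+v})=(\Psi_x+w(x),\Pi_x+w(x))$. Given a $\Pi$-chain $(X_n)$, put $X_0'=X_0+v$ and $X'_{n+1}=X_{n+1}+w(X_n)$. Then $X_n'\equiv X_n+v$ modulo $2v$, so $(X'_n)$ is a $\Psi$-chain. By (T), its transition depth pairs are those of $(X_n)$ with the two coordinates exchanged. By (F3), $z_\Psi$ is the reflection of $z_\Pi$ in the diagonal. If $\Gamma=0$, the point $z_\Pi$ lies on the diagonal.\qed
\end{proof}

\begin{lemma}\label{lem:counter}
If $\Delta(P_1,Q_1)>0>\Delta(P_2,Q_2)$, there is a rule with gap $0$. Each of its values is one of the pairs $(P_i,Q_i)$ or $(Q_i,P_i)$, with both laws translated by a common vector.
\end{lemma}
\begin{proof}
For a pair $P\neq Q$, we first build a rule whose gap is close to $\Delta(P,Q)$. It runs a finite-memory test, in the spirit of \cite{HC}. As $P$ and $Q$ are equivalent, there is a Borel set $G$ such that $a=P(G)$ and $b=Q(G)$ satisfy $0<a<b<1$. Take $h=K\ell$ with $K$ a positive integer, and let $o_j=(j+\frac12)\ell e_1$. For $x\in M$ with $j\ell\leq x_1<(j+1)\ell$, put $n(x)=j+1$ if $x-o_j\in G$, and $n(x)=0$ otherwise. The rule is
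\[
(P_x,Q_x)=
\begin{cases}
(P+o_{n(x)},\,Q+o_{n(x)})&\text{if }n(x)<K,\\
(Q+o_K,\,P+o_K)&\text{if }n(x)=K.
\end{cases}
\]
Give $x+2iv$ the label $n(x)$ and $x+(2i+1)v$ the label $n(x)+K$, both modulo $2K$. At a state with label $j$, up to a translation by $2v$, the pair of transition laws is $(P+o_j,Q+o_j)$ if $0\leq j<K$, and $(Q+o_j,P+o_j)$ if $K\leq j<2K$. The labels of the $\Pi$-chain therefore form a Markov chain. If $p$ is its stationary probability of $\{0,\ldots,K-1\}$, then
\[
\Gamma=p\,\Delta(P,Q)+(1-p)\,\Delta(Q,P).
\]
As $\ell\to\infty$, the transition matrix of the labels converges to the following irreducible one. A label $j<K$ moves to $j+1$ with probability $a$, and to $0$ otherwise. A label $j\geq K$ moves to $j+1$ with probability $b$, and to $K$ otherwise. For $0\leq j<K$, the stationary weights of $j$ and $K+j$ under this matrix are proportional to $a^{j-K}$ and $b^{j-K}$. Hence
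\[
\lim_{\ell\to\infty}\frac{1-p}{p}=\frac{\sum_{i=1}^Kb^{-i}}{\sum_{i=1}^Ka^{-i}}\leq K(a/b)^K .
\]
Taking $K$ large and then $\ell$ large makes $\Gamma$ as close to $\Delta(P,Q)$ as we wish.

Apply this to $(P_1,Q_1)$ and $(P_2,Q_2)$ with the same $K$ and $\ell$. We obtain two rules with gaps of opposite signs. For $u\in[0,h]$, use the first rule where $x_1<u$ and the second on the rest of $M$. The pairs $(\Pi_x,\Psi_x)$ range over a finite list that does not depend on $u$. Along the $\Pi$-chain, the current item of the list is a finite Markov chain. Its transition matrix is continuous in $u$ because all the laws have densities, and it has a positive column because they are all equivalent. Its stationary vector is thus unique and continuous in $u$. The gap is then continuous in $u$, and vanishes for some $u$.\qed
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:char}:}
If (ii) holds, then \eqref{eq:J} is nonzero for any two distinct simple kernels, which gives (i).

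Suppose that (ii) fails. If $\Delta$ takes both signs, Lemmas \ref{lem:mirror} and \ref{lem:counter} show that (i) fails. Otherwise, $\Delta$ is everywhere nonnegative or everywhere nonpositive, and $\Delta(P,Q)=0$ for some $P\neq Q$. For $R=(P+Q)/2$, expanding the definition of $\Delta$ gives
\[
2\Delta(R,Q)+\Delta(Q,R)+\Delta(P,R)=\Delta(P,Q)=0 .
\]
Hence $\Delta(R,Q)=\Delta(Q,R)=0$. The constant rule $(Q,R)$ has gap $0$, and (i) fails by Lemma~\ref{lem:mirror}.\qed
\medskip

\noindent\textbf{Proof of Corollary \ref{cor:gauss}:}
Let $P=\mathcal N(0,I_d)$ and $Q=\mathcal N(0,4I_d)$, and let $\mathcal P$ consist of their translates. The growth condition ensures integrability. By (S), $D_Q(y)=g(\|y\|/2)\geq D_P(y)$. Equality cannot hold almost everywhere, for then $g(2^nr)=g(r)>0$ for some $r>0$ and all $n$. So $\Delta(Q,P)>0>\Delta(P,Q)$, and Lemmas \ref{lem:mirror} and \ref{lem:counter} yield two chains of the stated form.\qed

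\section{Positive Results}
\noindent\textbf{Proof of Proposition \ref{prop:positive}:}
\textit{Half-space depth.} The inequality below is a strict, logarithmic counterpart of the rank inequality in \cite[Theorem 2.6]{GKN}. Let $F,G$ be the distribution functions of $P,Q$. Put $\varphi=F\circ G^{-1}$ and $\psi(u)=\log\min(u,1-u)$, so that $\int\psi(F)\,dP=-1-\log2$. We have $P(\{G\leq v\})=\varphi(v)$ for all but countably many $v$. By Tonelli's theorem,
\[
\int\psi(G)\,dP=-\log2-\int_0^{1/2}\frac{\varphi(v)}{v}\,dv-\int_{1/2}^1\frac{1-\varphi(v)}{1-v}\,dv .
\]
It follows that, with values in $(-\infty,\infty]$,
\[
\Delta(P,Q)=\int_0^1\psi'(v)\bigl(\varphi(v)-v\bigr)dv,\qquad
\Delta(Q,P)=\int_0^1\bigl(\psi(v)-\psi(\varphi(v))\bigr)dv .
\]
The function $\psi(u)+2u^2$ is concave, so the sum of the two integrands is at least $2(\varphi(v)-v)^2$. Therefore
\[
\Delta(P,Q)+\Delta(Q,P)\geq2\int(F-G)^2\,dQ .
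\]
If the right-hand side is zero, then $F=G$ on the support of $Q$ by continuity, and everywhere by monotonicity.

\textit{Energy depth.} For independent $Y\sim P$ and $Y'\sim Q$, the energy distance $\mathcal E=2\,\E\|Y-Y'\|-s(P)-s(Q)$ is positive whenever $P\neq Q$, see \cite{SR}. With $r=s(P)/s(Q)$, definition \eqref{eq:ED} gives
\begin{equation}\label{eq:energy}
\Delta(P,Q)=\frac{\mathcal E}{2s(Q)}+\frac{r-1}{2}.
\end{equation}
The symmetrized sum is positive because $r+1/r\geq2$.

\textit{Separation.} For both depths, $L(\Pi\mid\Pi)$ and $L(\Psi\mid\Psi)$ are finite. If the kernels are constant, or if $\mu=\nu$, then \eqref{eq:J} is the $\mu$-average of $\Delta(\Pi_x,\Psi_x)+\Delta(\Psi_x,\Pi_x)$, which is positive.\qed
\medskip

\noindent\textbf{Proof of Proposition \ref{prop:remedy}:}
The kernel determines $\mu$, and hence $\mathbf D_\Pi$. A similarity of ratio $s_0$ multiplies the first factor of \eqref{eq:remedy} by $s_0^{1/2}$ and the second by $s_0^{-1/2}$. The first factor is finite and positive, because $\log ED_{\Pi_{X_0}}(X_1)$ is nonpositive with mean $-1$ under $\P_\Pi$ and $\log\widetilde{ED}_{\Pi_{X_0}}(X_1)$ is integrable. It does not depend on the path, so it has no effect on separation. For the depth $\widetilde{ED}$, formula \eqref{eq:energy} becomes
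\[
\Delta(P,Q)=\frac{\mathcal E}{2s(Q)}+\frac{r-1-\log r}{2},
\]
which is positive for $P\neq Q$. Hence \eqref{eq:J} is positive.\qed

\end{document}
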